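\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bp}{\boldsymbol{\varphi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Sufficient Memory for Discrete-Time Adaptive Control of Linearly Parameterized Systems under Unknown Disturbance and Drift Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
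Adaptive controllers designed for finite excitation compress their past into a memory term. This work asks what the memory must contain for the controller to do as well as one that keeps every measurement. We consider discrete-time nonlinear systems that are linear in $q$ unknown parameters, with measured regressors and bounded disturbances. The parameters may drift at bounded rates along $m$ known directions, without other constraints along them. We construct a memory of $q^2+q+1$ numbers with the following property. If any causal controller gives bounded states under all bounded disturbances and drift rates, and asymptotic tracking in their absence, then so does a feedback of time, state, and memory. Quantitative bounds are inherited with the joint size of disturbance and drift inflated by $2\cdot9^q$. No excitation is assumed. This is an existence result, and the feedback may be discontinuous. When the $m+1$ unknown bounds are to be distinguished over a range of ratios $\kappa$, and $m<q$, the least dimension of such a memory that is continuous in the outputs has order $(\log\kappa)^m$. For a known disturbance bound and one unknown drift rate, we give an explicit near-optimal estimator. We also exhibit a plant for which no continuous controller of finite order is near-optimal at all small drift rates.
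\end{abstract}

\section{Introduction}
Memory terms are the standard way to obtain parameter convergence without persistent excitation. Concurrent learning stores selected samples (Chowdhary et al., 2013), and regressor extension stores filtered signals (Ortega et al., 2020). Patel and Maity (2025) orthogonalize $q$ samples, where $q$ is the number of unknown parameters. Under a finite excitation (FE) condition, their $q$ stored rows determine the parameters, and the closed loop converges at a rate independent of the excitation level. They attribute a failed simulation run to errors in the stored data, suggest keeping more data, and propose slowly varying parameters as an application. Recent works analyze the robustness of particular memories (Johnson et al., 2026) and particular forgetting rules (Ogri et al., 2026).

These designs raise a question that does not depend on the adaptation law. With constant parameters and exact data, $q$ rows contain all the information about the plant. With disturbances and drift, every discarded sample may matter. Is there still a memory of fixed size on which one can achieve what any adaptive controller achieves?

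For Gaussian disturbances, the Kalman filter supplies such a memory (\AA str\"om and Wittenmark, 1995). For quadratic minimax criteria, the least-squares statistics do (Didinsky and Ba\c{s}ar, 1994; Rantzer, 2021). For the amplitude bounds used in robust adaptive control, the classical answer is the set of all parameters consistent with the data (Witsenhausen, 1968; Bertsekas and Rhodes, 1973; Shamma and Tu, 1999). Its complexity grows with time, and computing it requires the bounds to be known. The least-squares statistics cannot replace it, as Section 5 shows.

Enclosures of fixed complexity are well established (Schweppe, 1968; Chisci et al., 1996), but their overestimation can accumulate (K\"uhn, 1998). Cong et al. (2022) bound the estimation gap for detectable time-invariant systems. Dave et al. (2023) bound the loss caused by an approximate information state in terms of its one-step errors. For constant parameters, the streaming core-sets of Chan (2006) approximate the largest residual with fixed memory; they are the closest predecessor of our Lemma 1. We know of no published result that compares a fixed memory with all causal controllers, over an infinite horizon, when the disturbance and drift bounds are unknown.

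We give such a comparison for discrete-time, linearly parameterized systems with measured regressors. The drift is bounded in rate but otherwise unconstrained along $m$ known directions. The contributions are the following.
\begin{enumerate}
\item One explicit memory is sufficient for adaptive control. Every causal controller can be replaced by a time-varying feedback of the state and this memory. The feedback inherits transient bounds, boundedness, and asymptotic error bounds, up to a constant factor in the disturbance and drift levels. Levels smaller than $1/\kappa$ times the largest are rounded up, where $\kappa$ is a design choice. We prove existence of the feedback, not its regularity.
\item For fixed $m<q$ and a fixed, sufficiently large factor, the required dimension has order $(\log\kappa)^m$ among memories continuous in the outputs. Thus each unknown drift rate costs one logarithmic factor.
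\item With a known disturbance bound and one unknown drift rate in a range of ratio $\kappa$, an explicit estimator with $O(q^2\log\kappa)$ states is within a factor $O(9^q)$ of the best estimator that knows the rate. On a plant with three parameters, every continuous controller of order $N$ loses a factor of at least $\kappa^{1/(2N+2)}/10$.
\end{enumerate}

Section 2 collects the definitions, and Section 3 states the problem. The memory, the controllers, and the lower bounds are developed in Section 4. Section 5 works out an example, and Section 6 concludes.

\section{Preliminaries}
Vectors are written in small boldface and matrices in capital boldface. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Inequalities between vectors hold componentwise, and $\sgn 0=1$. The \emph{head} of a vector in $\RR^{q+1}$ consists of its first $q$ entries. For $\bt\in\RR^q$, we write $\bar{\bt}=(\bt,-1)$. We fix drift directions $\mb b_1,\dots,\mb b_m\in\RR^q$ with span $\mathcal B$. The case $m=0$ describes constant parameters.

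\begin{definition}
A \emph{record} of length $t\le\infty$ is a sequence $(\mb\Phi_s,\mb y_s)_{0\le s<t}$ with $\mb\Phi_s\in\RR^{q\times n}$ and $\mb y_s\in\RR^n$. An \emph{explanation} of the record is a solution of
\begin{equation}\label{eq:reg}
\mb y_s=\mb\Phi_s^T\bt_s+\mb v_s,\qquad
\bt_{s+1}=\bt_s+\sum_{l=1}^m\mb b_l w_{l,s},\qquad 0\le s<t.
\end{equation}
It has \emph{level} $\bs=(\sigma_0,\dots,\sigma_m)\in[0,\infty)^{m+1}$ if $\|\mb v_s\|_\infty\le\sigma_0$ and $|w_{l,s}|\le\sigma_l$ for all $l$ and $s$. For finite $t$, it \emph{ends} at $\bt_t$.
\end{definition}

\begin{definition}
For given regressors $\mb\Phi_0,\dots,\mb\Phi_{t-1}$ and $\mb a\in\RR^q$, the \emph{intrinsic error} $\mathcal E_t(\mb a,\bs)\in[0,\infty]$ is the supremum of $|\mb a^T\bt_t|$ over all explanations of level $\bs$ of the record with these regressors and zero outputs.
\end{definition}

We use the Borsuk--Ulam theorem in the following form. If $N<M$, every continuous map from $\{\bxi\in\RR^M:\|\bxi\|_\infty=1\}$ to $\RR^N$ takes the same value at some pair $\bxi,-\bxi$.

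\section{Problem Formulation}
Consider the uncertain nonlinear system
\begin{equation}\label{eq:plant}
\mb y_t=\mb\Phi_t(\mb x_t,\mb u_t)^T\bt_t+\mb v_t,\qquad
\mb x_{t+1}=\mb f_t(\mb x_t,\mb u_t,\mb y_t),
\end{equation}
where $\bt_t$ drifts as in \eqref{eq:reg}. The input $\mb u_t$ and the initial state $\mb x_0$ belong to given nonempty sets. The tracking error $\mb e_t$ is a given function of $t$ and $\mb x_t$.

The choice $\mb x_{t+1}=\mb y_t$ includes the discrete-time counterpart of the plant of Patel and Maity (2025), with unknown state matrix, control effectiveness, and matched nonlinearity. Multi-input systems and unmatched uncertainties are also included. Input-output models are obtained by storing past inputs and outputs in $\mb x_t$.

\begin{assumption}
The maps $\mb f_t$ and $\mb\Phi_t$ and the directions $\mb b_l$ are known. The state $\mb x_t$ is measured, and $\mb y_t$ is measured after $\mb u_t$ is applied.
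\end{assumption}

\begin{assumption}
The initial parameter belongs to a known set $\Theta=\bigcup_{k\ge1}\Theta_k$, where $\Theta_k=\mathcal K_k+\mathcal B$ and each $\mathcal K_k$ is compact.
\end{assumption}

Assumption 2 allows any open or closed constraint on the parameters that do not drift, such as the sign of a constant control effectiveness. It allows no constraint along $\mathcal B$. In particular, $\bt_t\in\Theta_k$ if and only if $\bt_0\in\Theta_k$.

A \emph{causal controller} is any rule $\mb u_t=\pi(\mb x_0,\mb y_0,\dots,\mb y_{t-1})$. It may probe the plant, switch, and store all its data. A \emph{run} is an infinite closed-loop trajectory with an admissible $\mb x_0$ and $\bt_0\in\Theta$. Its level is understood as in Definition 1.

The objective is to construct a recursively updated memory $\mb z_t$, independent of $\pi$ and of the true level, such that a \emph{memory law}
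\begin{equation}\label{eq:law}
\mb u_t=\mu_t(\mb x_t,\mb z_t)
\end{equation}
can reproduce the guarantees of any $\pi$. The designer chooses a range $\kappa\ge1$, and each level $\bs$ is compared with the level $\bs^\kappa$ given by
\[
\sigma_l^\kappa=\max\{\sigma_l,\|\bs\|_\infty/\kappa\},\qquad l=0,\dots,m.
\]
Thus $\kappa=1$ measures disturbance and drift by one joint size. For constant parameters, $\bs^\kappa=\bs$.

\section{Main Results}
We first recall the standard benchmark of set-membership estimation (Milanese and Vicino, 1991).

\begin{prop}
For fixed regressors, every estimator of $\mb a^T\bt_t$ has worst-case error at least $\mathcal E_t(\mb a,\bs)$ over the solutions of \eqref{eq:reg} of level $\bs$, even if it knows $\bs$.
\end{prop}
\begin{proof}
An explanation of zero outputs and its negative produce the same estimate. On one of them the error is at least $|\mb a^T\bt_t|$.
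\end{proof}

\subsection{Construction of the Memory}
An \emph{array} consists of $r\le q$ rows $\mb p_1,\dots,\mb p_r\in\RR^{q+1}$ with linearly independent heads, and a scalar $\nu$. Initially $r=0$ and $\nu=0$. With unused rows set to zero, it occupies $q^2+q+1$ numbers. It assigns to each parameter the misfit
\begin{equation}\label{eq:g}
g(\bt)=\max\{\nu,|\mb p_1^T\bar{\bt}|,\dots,|\mb p_r^T\bar{\bt}|\}.
\end{equation}
Algorithm 1 gives its two update steps. Primed rows replace the old rows at the end of a step.

\begin{algorithm}[h]
\caption{Update of one array}
\begin{algorithmic}[1]
\Statex \textbf{Sample step}, with data $\mb a_1\in\RR^{q+1}$
\If{the head of $\mb a_1$ is outside the span of the stored heads}
\State Append $\mb a_1$ as row $r+1$
\Else
\For{$i=1,\dots,r$}
\State Expand the head of $\mb a_i$ in the heads of $\mb p_i,\dots,\mb p_r$
\State $s_i\gets$ the coefficient of the head of $\mb p_i$
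\State $\mb a_{i+1}\gets(\mb a_i-s_i\mb p_i)/(1+|s_i|)$
\State $\mb p_i'\gets\mb a_i$ if $|s_i|>2$, and $\mb p_i'\gets\mb p_i$ otherwise
\EndFor
\State $\nu\gets\max\{\nu,|\text{last entry of }\mb a_{r+1}|\}$
\EndIf
\Statex \textbf{Drift step}, with direction $\mb b\in\RR^q$
\State $\mb a_1\gets\mb0$, $M_1\gets1$
\For{$i=1,\dots,r$}
\State $\beta_i\gets\mb p_i^T(\mb b,0)$, $s_i\gets M_i\beta_i$
\State $c_i\gets\sgn(s_i)(2+|s_i|)/(1+|s_i|)$, $d_i\gets(3+|s_i|)/(1+|s_i|)^2$
\State $\mb p_i'\gets(\mb p_i-\beta_i\mb a_i)/(1+|s_i|)$
\State $\mb a_{i+1}\gets\mb a_i+M_ic_i\mb p_i'$, $M_{i+1}\gets M_id_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Each loop transforms the heads by a triangular matrix with nonzero diagonal, so their independence and span are preserved. In a sample step, the head of $\mb a_{r+1}$ is zero. The sample step is elimination with pairwise pivoting (Sorensen, 1985), with a threshold and a normalization added. In the drift step, the over-correction $|c_i|>1$ prevents overestimation from accumulating.

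An array with \emph{weight} $\bo=(\omega_0,\dots,\omega_m)>\mb0$ processes a record as follows. At time $s$, it performs $n$ sample steps with $\mb a_1=(\bp,y)/\omega_0$, where $\bp$ is a column of $\mb\Phi_s$ and $y$ is the corresponding entry of $\mb y_s$. It then performs $m$ drift steps with $\mb b=\omega_l\mb b_l$. Its misfit is denoted by $g_{\bo}$.

\begin{lem}\label{lem:array}
For every finite record, every $\bt\in\RR^q$, and every $\lambda\ge0$, the following hold.
\begin{enumerate}
\item If an explanation of level $\lambda\bo$ ends at $\bt$, then $g_{\bo}(\bt)\le\lambda$.
\item If $g_{\bo}(\bt)\le\lambda$, then an explanation of level $9^q\lambda\bo$ ends at $\bt$.
\end{enumerate}
\end{lem}

\begin{proof}
Within one step, let $\bt$ and $\bt'$ denote the parameters before and after it. In a sample step $\bt'=\bt$, and in a drift step $\bt'=\bt+\mb bw$. An explanation has level $\lambda\bo$ exactly when all sample errors $\mb a_1^T\bar{\bt}$ and all increments $w$ have magnitude at most $\lambda$. Put $\alpha_i=\mb p_i^T\bar{\bt}$ and $\alpha_i'=(\mb p_i')^T\bar{\bt}'$.

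In a sample step that appends no row, put $\epsilon_i=\mb a_i^T\bar{\bt}$. Then
\begin{equation}\label{eq:sample}
(1+|s_i|)\epsilon_{i+1}=\epsilon_i-s_i\alpha_i,\qquad
\alpha_i'=\begin{cases}\alpha_i,&|s_i|\le2,\\ \epsilon_i,&|s_i|>2.\end{cases}
\end{equation}
The number compared with $\nu$ is $|\epsilon_{r+1}|$, which does not depend on $\bt$.

In a drift step, define $w_i$ by $w=\mb a_i^T\bar{\bt}'+M_iw_i$. This is possible since $M_i>0$, and it gives $w_1=w$. The updates of $\mb p_i$ and of $(\mb a_i,M_i)$ give
\begin{equation}\label{eq:drift}
(1+|s_i|)\alpha_i'=\alpha_i+s_iw_i,\qquad w_i=c_i\alpha_i'+d_iw_{i+1}.
\end{equation}
Since $1+|s_i|-s_ic_i=1/(1+|s_i|)$, these identities imply
\begin{equation}\label{eq:drift2}
w_{i+1}=\frac{w_i-\sgn(s_i)(2+|s_i|)\alpha_i}{3+|s_i|},\qquad
\alpha_i=\frac{\alpha_i'}{1+|s_i|}-s_id_iw_{i+1}.
\end{equation}

\emph{Statement 1.} We show that the bounds $|\alpha_i|\le\lambda$ and $\nu\le\lambda$ are preserved along the explanation. This is immediate when a row is appended. In any other sample step, $|\epsilon_1|\le\lambda$ and \eqref{eq:sample} give $|\epsilon_i|\le\lambda$ for all $i\le r+1$. This bounds every $\alpha_i'$ and the new $\nu$. In a drift step, the first identity in \eqref{eq:drift2} gives $|w_i|\le\lambda$ for all $i$. The first identity in \eqref{eq:drift} then gives $|\alpha_i'|\le\lambda$.

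\emph{Statement 2.} Put $D_i=9^{q+1-i}\lambda$ for $1\le i\le q+1$. We construct the explanation backward from its end, maintaining
\begin{equation}\label{eq:inv}
|\mb p_i^T\bar{\bt}|\le3D_{i+1}\quad\text{for every stored row}.
\end{equation}
This holds at the end by hypothesis. Suppose it holds after a step. We show that it holds before the step, with a sample error or increment of magnitude at most $D_1$.

If the step appended a row, the other rows did not change. The sample error is the error of the appended row, which is at most $3D_2\le D_1$ in magnitude.

For any other sample step, $|\epsilon_{r+1}|\le\lambda\le D_{r+1}$, because $\nu$ never decreases. Proceed downward in $i$. Write $D=D_{i+1}$, and assume $|\epsilon_{i+1}|\le D$. If $|s_i|\le2$, then \eqref{eq:sample} gives
\[
|\alpha_i|\le3D,\qquad |\epsilon_i|\le3D+2\cdot3D=D_i.
\]
If $|s_i|>2$, it gives
\[
|\epsilon_i|\le3D\le D_i,\qquad
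|\alpha_i|\le\frac{3D+(1+|s_i|)D}{|s_i|}\le3D.
\]

For a drift step, choose $w=\mb a_{r+1}^T\bar{\bt}'$ and $\bt=\bt'-\mb bw$. Then $w_{r+1}=0$. Again proceed downward, assuming $|w_{i+1}|\le D=D_{i+1}$. We have $|c_i|\le2$ and $d_i\le3/(1+|s_i|)$. Hence \eqref{eq:drift} and \eqref{eq:drift2} give
\[
|w_i|\le2\cdot3D+3D=D_i,\qquad
|\alpha_i|\le\frac{3D+3|s_i|D}{1+|s_i|}=3D.
\]
Thus \eqref{eq:inv} is maintained, and every sample error and increment is bounded by $D_1=9^q\lambda$.
\end{proof}

We now define the memory. Choose $R>1$, and put
\[
J=\lceil\log_R\kappa\rceil,\qquad \Delta=9^qR,\qquad
\Omega=\{\bo\in\{1,R^{-1},\dots,R^{-J}\}^{m+1}:\|\bo\|_\infty=1\}.
\]
The memory $\mb z_t$ consists of one array for each $\bo\in\Omega$, fed with the record of length $t$. Its dimension is
\begin{equation}\label{eq:size}
(q^2+q+1)|\Omega|\le(q^2+q+1)(m+1)(J+1)^m.
\end{equation}
There is only one array if $\kappa=1$ or $m=0$.

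For every level $\bs$, there are $\bo\in\Omega$ and $\lambda\in\{0\}\cup\{R^j:j\in\mathbb Z\}$ such that
\begin{equation}\label{eq:round}
\bs\le\lambda\bo\le R\bs^\kappa.
\end{equation}
For $\bs=\mb0$, take $\lambda=0$. Otherwise, round each entry of $\bs^\kappa$ up to an integer power of $R$; the exponents differ by at most $J$.

\begin{remark}
Let $m=0$, and suppose that some $q$ past regressor columns form a matrix whose inverse has spectral norm at most $\gamma$. This is the FE condition of Patel and Maity (2025). Let $\hat{\bt}$ annul all rows in \eqref{eq:g}. By Lemma \ref{lem:array}, $\hat{\bt}$ fits every past sample within $9^q\sigma_0$, so
\[
\|\hat{\bt}-\bt\|\le(1+9^q)\sqrt q\,\gamma\sigma_0.
\]
The extraction is exact without disturbances. The bound holds for the best $q$ samples in hindsight, whether or not they were stored.
\end{remark}

\subsection{Adaptive Control from the Memory}
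Asymptotic guarantees concern infinite runs, so we need to pass from finite explanations to an infinite one.

\begin{lem}\label{lem:limit}
If every finite initial part of an infinite record has an explanation of level $\bs$ with $\bt_0\in\Theta_k$, then so does the whole record.
\end{lem}
\begin{proof}
Let $\mathcal B_0$ consist of the vectors in $\mathcal B$ annihilated by every $\mb\Phi_s^T$. Translating an explanation by an element of $\mathcal B_0$ changes neither its outputs nor its level. We may therefore take the initial parameter of the explanation of length $t$ to be $\mb c^t+\mb d^t$, with $\mb c^t\in\mathcal K_k$ and $\mb d^t\in\mathcal B\cap\mathcal B_0^\perp$.

For some finite $s_0$, the map $\mb d\mapsto(\mb\Phi_s^T\mb d)_{s\le s_0}$ is injective on $\mathcal B\cap\mathcal B_0^\perp$. By \eqref{eq:reg}, its values at $\mb d^t$ are bounded for $t>s_0$. Hence $\mb d^t$ is bounded. Along a diagonal subsequence, $\mb c^t$, $\mb d^t$, and each disturbance and increment converge. The limit is the required explanation.
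\end{proof}

\begin{thm}\label{thm:main}
Consider system \eqref{eq:plant} under Assumptions 1 and 2, with the memory of Section 4.1 and $\Delta=9^qR$. For every causal controller $\pi$, there is a single memory law $\mu$ with the following property. For every level $\bs$, each statement below that holds on all runs of $\pi$ of level $\Delta\bs^\kappa$ also holds on all runs of $\mu$ of level $\bs$.
\begin{enumerate}
\item $(\mb x_t,\bt_t)\in\mathcal S_t$ for all $t$, where the $\mathcal S_t$ are arbitrary sets.
\item $\sup_t\|\mb x_t\|<\infty$, where the bound may depend on the run.
\item $\limsup_{t\to\infty}\|\mb e_t\|\le c$, where $c\ge0$ is arbitrary.
\end{enumerate}
\end{thm}

The law acts as $\pi$ would after some history that leads to the present state and memory. Any choice of history preserves statement 1. For statements 2 and 3, changing the history must not postpone convergence forever. We prevent this with ordinal ranks, an idea from the theory of memoryless strategies in infinite games (Emerson and Jutla, 1991; Gr\"adel and Walukiewicz, 2006).

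\begin{proof}
\emph{Step 1: histories.} A history of length $t$ is a sequence $h=(\mb x_0,\mb y_0,\dots,\mb y_{t-1})$ with admissible $\mb x_0$ and arbitrary outputs. Together with $\pi$ and $\mb f_s$, it determines inputs, states, and a record. It therefore determines an \emph{end pair} $(\mb x_t,\mb z_t)$. Put $X(h)=\lceil\max_{s\le t}\|\mb x_s\|\rceil$.

Call $h$ \emph{$(k,\bs')$-consistent} if its record has an explanation of level $\bs'$ with $\bt_0\in\Theta_k$. Initial parts of consistent histories are consistent. When the disturbances and parameters of such an explanation are applied to the closed loop with $\pi$, they reproduce $h$, by induction on time. Continuing with zero disturbance and drift gives a run of $\pi$ of level $\bs'$.

\emph{Step 2: ranks.} Consider the following countable collection of sets of histories. The set $\mathcal A_*$ contains those whose last step increases $X$. For rational $c'>0$, the set $\mathcal A_{c'}$ contains those whose final tracking error has norm greater than $c'$. Let $\Gamma$ be the countable set of levels $9^q\lambda\bo$, with $\lambda$ and $\bo$ ranging as in \eqref{eq:round}.

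Call a triple $(k,\bs',\mathcal A)$, with $\bs'\in\Gamma$ and $\mathcal A$ in this collection, \emph{good} if every run of $\pi$ of level $\bs'$ with $\bt_0\in\Theta_k$ has only finitely many initial parts in $\mathcal A$. For a good triple, write $h'\prec h$ if $h'$ properly extends $h$, is $(k,\bs')$-consistent, and belongs to $\mathcal A$.

By Lemma \ref{lem:limit}, an infinite chain $h_1\succ h_2\succ\cdots$ would give a run contradicting goodness. Hence the ordinal rank
\[
\operatorname{rk}(h)=\sup\{\operatorname{rk}(h')+1:h'\prec h\}
\]
is defined for all histories. It does not increase when a history is extended, since the set in the supremum shrinks. It decreases strictly from $h$ to any $h'\prec h$.

To each good triple we attach a function $V$. For $\mathcal A_{c'}$, put $V=\operatorname{rk}$. For $\mathcal A_*$, put
\[
V(h)=\begin{cases}(\operatorname{rk}(h),X(h)),&h\text{ is }(k,\bs')\text{-consistent},\\(0,0),&\text{otherwise},\end{cases}
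\]
with the lexicographic order. This function also does not increase under a one-step extension. Indeed, an inconsistent extension has the least value, and a consistent extension that increases $X$ decreases the rank.

Enumerate these functions as $V_1,V_2,\dots$, adding constant functions if there are finitely many. Each tuple $V^{(i)}=(V_1,\dots,V_i)$ takes values in a set that is well ordered lexicographically.

\emph{Step 3: the law.} For each end pair $(\mb x,\mb z)$ of a history of length $t$, choose a history $h$ of that length and end pair that minimizes $V^{(t)}$. Put $\mu_t(\mb x,\mb z)=\pi(h)$, and define $\mu_t$ arbitrarily elsewhere. This construction does not use the true level.

Consider a run of $\mu$. Its initial pair is the end pair of the history $(\mb x_0)$. Suppose that $(\mb x_t,\mb z_t)$ is an end pair, and let $h_t$ be the chosen history. Let $h_t^+$ extend $h_t$ by the actual output $\mb y_t$. The run and $h_t^+$ have the same state, memory, input, regressor, and output at time $t$. Thus $h_t^+$ has end pair $(\mb x_{t+1},\mb z_{t+1})$, and $h_t$ is defined for all $t$.

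For $t\ge i$, minimality and monotonicity give
\[
V^{(i)}(h_{t+1})\le V^{(i)}(h_t^+)\le V^{(i)}(h_t).
\]
A nonincreasing sequence in a well-ordered set is eventually constant. Consequently, for each $i$,
\begin{equation}\label{eq:const}
V_i(h_{t+1})=V_i(h_t^+)=V_i(h_t)\quad\text{for all sufficiently large }t.
\end{equation}

\emph{Step 4: the guarantees.} Suppose the run has level $\bs$ and $\bt_0\in\Theta_k$. Choose $\lambda$ and $\bo$ by \eqref{eq:round}, and put $\bs'=9^q\lambda\bo\le\Delta\bs^\kappa$. The first part of Lemma \ref{lem:array}, applied to the actual record, gives $g_{\bo}(\bt_t)\le\lambda$.

The function $g_{\bo}$ depends only on $\mb z_t$. We may therefore apply the second part of that lemma to the record of \emph{any} history with memory $\mb z_t$. That record has an explanation of level $\bs'$ ending at the actual $\bt_t$. Its initial parameter lies in $\Theta_k$ by Assumption 2. In particular, all $h_t$ and $h_t^+$ are $(k,\bs')$-consistent.

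By Step 1, the actual pair $(\mb x_t,\bt_t)$ occurs at time $t$ on a run of $\pi$ of level $\Delta\bs^\kappa$. This proves statement 1.

If statement 2 holds for $\pi$, then $(k,\bs',\mathcal A_*)$ is good. By \eqref{eq:const}, $X(h_t)$ is eventually constant. Since $\|\mb x_t\|\le X(h_t)$, the state is bounded.

If statement 3 holds for $\pi$, then $(k,\bs',\mathcal A_{c'})$ is good for every rational $c'>c$. Whenever $\|\mb e_{t+1}\|>c'$, we have $h_t^+\prec h_t$, and the rank decreases strictly. By \eqref{eq:const}, this happens only finitely often. Letting $c'$ decrease to $c$ completes the proof.
\end{proof}

Taking $\kappa=1$ gives a qualitative statement in which nothing is lost.

\begin{cor}
Under Assumptions 1 and 2, suppose that some causal controller keeps the state bounded under all bounded disturbances and drift increments, and gives $\mb e_t\to\mb0$ when they are zero. Then a memory law using one array of $q^2+q+1$ numbers does the same.
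\end{cor}

\begin{remark}
Statement 1 preserves exponential rates. Suppose that, for every $\bs$, the controller $\pi$ guarantees
\[
\|\mb e_t\|\le\alpha e^{-ct}(1+\|\bt_t\|)+\gamma(\bs).
\]
Then $\mu$ guarantees this estimate with the same $\alpha$ and $c$, and with $\gamma(\Delta\bs^\kappa)$ as the last term. The factor $\Delta$ does not depend on the nonlinearities, the horizon, or the excitation level.
\end{remark}

\begin{remark}
The memory update is explicit, but the choice in Step 3 gives no continuity or measurability of $\mu_t$. For statement 1 at a prescribed level, $\pi$ need not be known. Call $(\mb x,\mb z)$ safe at time $t$ if $(\mb x,\bt)\in\mathcal S_t$ for all $\bt\in\Theta$ with $g_{\bo}(\bt)\le\lambda$. Under the hypothesis on $\pi$, Steps 3 and 4 show that its end pairs form a controlled invariant family of safe sets. Any law that keeps the pair safe meets the specification. The design is thus a finite-dimensional invariance problem with a fully measured state.
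\end{remark}

\subsection{Explicit Law for an Unknown Drift Rate}
Suppose that a disturbance bound $\delta>0$ is known, while a common drift rate $\rho\in[0,\delta]$ is not. The upper limit $\delta$ is a normalization of the vectors $\mb b_l$. Keep only the $J+1$ arrays with weights
\[
\bo^j=(1,R^{-j},\dots,R^{-j}),\qquad j=0,\dots,J.
\]
At time $t$, select the largest $j$ whose array has $\nu\le\delta$. Let $\hat{\bt}_t$ be any parameter that annuls all rows of this array; one exists because the heads are independent. Selecting among nested models by a consistency test is in the spirit of Lepskii (1990).

\begin{thm}\label{thm:explicit}
For arbitrary regressors and every solution of \eqref{eq:reg} of level $\bs=(\delta,\rho,\dots,\rho)$, with $\delta$ known and $\rho\in[0,\delta]$ unknown, the estimate is defined and satisfies
\[
|\mb a^T(\hat{\bt}_t-\bt_t)|\le(1+\Delta)\,\mathcal E_t(\mb a,\bs^\kappa)
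\qquad\text{for all }t\text{ and }\mb a.
\]
\end{thm}
\begin{proof}
Let $j_*\le J$ be the largest index with $\rho\le\delta R^{-j_*}$. Then $\bs\le\delta\bo^{j_*}\le R\bs^\kappa$. By the first part of Lemma \ref{lem:array}, array $j_*$ passes the test, so the selected index satisfies $j\ge j_*$.

In the selected array, $g_{\bo^j}(\hat{\bt}_t)=\nu\le\delta$. The second part of the lemma gives an explanation ending at $\hat{\bt}_t$ with level $9^q\delta\bo^j\le\Delta\bs^\kappa$. Subtract the true explanation and divide by $1+\Delta$. The result explains zero outputs at level $\bs^\kappa$, and Definition 2 applies.
\end{proof}

For example, consider the matched plant
\begin{equation}\label{eq:matched}
x_{t+1}=u_t+y_t,\qquad y_t=\bp_t^T\bt_t+v_t,\qquad x_0=0,
\end{equation}
where $\bt_0$ is unrestricted and $\bp_t$ is an external signal measured before $u_t$ is chosen. For $\rho\in[\delta/\kappa,\delta]$, the law $u_t=-\bp_t^T\hat{\bt}_t$ gives
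\begin{equation}\label{eq:oracle}
|x_{t+1}|\le C\bigl(\delta+\mathcal E_t(\bp_t,\bs)\bigr)
\end{equation}
with $C=1+\Delta$. The argument of Proposition 1, with $v_t=\pm\delta$, shows that no controller has worst-case error below $\delta+\mathcal E_t(\bp_t,\bs)$, even if it knows $\rho$.

\begin{remark}
Suppose that $\sum_l\|\mb\Phi_s^T\mb b_l\|_\infty\le1$ for all $s$, and that $t\le\kappa$. Freezing a path of rate $\delta/\kappa$ at its final value changes each output by at most $\delta$. Hence $\mathcal E_t(\mb a,\bs^\kappa)\le2\mathcal E_t(\mb a,\bs)$ for every $\rho\in[0,\delta]$. With $R=2$, therefore, $O(q^2\log T)$ numbers cover all these rates over a horizon $T$, including constant parameters. No forgetting factor has to be chosen.
\end{remark}

\subsection{Necessary Size of the Memory}
Call a map $Z$ from records to $\RR^N$ \emph{$(\Delta,\kappa)$-sufficient} if Theorem \ref{thm:main}, restricted to statement 1, holds for every system \eqref{eq:plant} with $Z$ in place of $\mb z_t$. Some regularity is needed for a lower bound, since one real number can encode a whole record. We require continuity in the outputs for fixed regressors. Our memory has this property: its rows are affine in the outputs, and each $\nu$ is a maximum of absolute values of linear forms. The use of antipodal pairs below follows DeVore et al. (1989).

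\begin{thm}\label{thm:lower}
Let $\mb b_1,\dots,\mb b_m$ be the first $m$ coordinate vectors, and let $\kappa\ge1$.
\begin{enumerate}
\item If $1\le m<q$ and $\Delta\ge1$, every $(\Delta,\kappa)$-sufficient map that is continuous in the outputs satisfies
\[
N\ge\left(1+\left\lfloor\frac{\ln\kappa}{(m+1)\ln((2m+5)\Delta)}\right\rfloor\right)^m.
\]
\item Let $q=3$ and $m=1$. Consider a controller for \eqref{eq:matched} of the form
\[
u_t=k_t(\bz_t,x_t,\bp_t),\qquad
\bz_{t+1}=\mb h_t(\bz_t,x_t,\bp_t,x_{t+1}),
\]
with continuous maps and a fixed $\bz_0\in\RR^N$. If it satisfies \eqref{eq:oracle} for all regressor sequences and all runs of level $(\delta,\rho)$, for every $\rho\in[\delta/\kappa,\delta]$, then
\[
C\ge\kappa^{1/(2N+2)}/10.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Write $\theta^{(l)}$ for the coordinates of $\bt$. A \emph{probe} consists of two consecutive scalar samples whose regressors represent the linear forms
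\[
\sum_{l=1}^m\psi_l\theta^{(l)}\qquad\text{and}\qquad
\sum_{l=1}^m\psi_l\theta^{(l)}+\ell(\bt).
\]
Here $\psi_l\ge0$, and $\ell$ involves only the constant coordinates. At level $\bs$, a probe has two properties.
\begin{itemize}
\item[(a)] The second output minus the first is within $2\sigma_0+\sum_l\psi_l\sigma_l$ of $\ell(\bt)$.
\item[(b)] Starting with zero drifting coordinates, one can make the first output zero and the second any number within $\sigma_0+\sum_l\psi_l\sigma_l$ of $\ell(\bt)$, and return the drifting coordinates to zero.
\end{itemize}
Property (a) follows by subtraction. For (b), take $\tau\in[-1,1]$. Use disturbances $0$ and $\tau\sigma_0$, with increments $\tau\sigma_l$ after the first sample and $-\tau\sigma_l$ after the second.

\emph{Statement 1.} Put $L=(2m+5)\Delta$, $K=\lfloor\ln\kappa/((m+1)\ln L)\rfloor$, and $I=\{0,\dots,K\}^m$. For $i\in I$, write $|i|=\sum_l i_l$. The plant performs one probe for each $i\in I$, with
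\[
\psi_l=L^{(m+1)i_l},\qquad \ell(\bt)=L^{|i|}\theta^{(m+1)}.
\]
Its state is zero through time $T=2(K+1)^m$, and $x_{T+1}=u_T$. Take $\Theta=\RR^q$.

For $j\in I$, define the level $\bs^j$ by
\[
\sigma_0^j=L^{|j|},\qquad \sigma_l^j=L^{|j|-(m+1)j_l}.
\]
Since $L^{(m+1)K}\le\kappa$, we have $(\bs^j)^\kappa=\bs^j$. Let $\pi_j$ choose $u_T$ as the output difference of probe $j$ divided by $L^{|j|}$. By (a), on all runs of level $\Delta\bs^j$ it guarantees
\begin{equation}\label{eq:spec}
|x_{T+1}-\theta^{(m+1)}|\le(m+2)\Delta<L/2.
\end{equation}

For $i\ne j$, put $n_0=0$ and $n_l=i_l-j_l$. At level $\bs^j$, the tolerance in (b) for probe $i$, divided by $L^{|i|}$, equals
\begin{equation}\label{eq:tol}
\sum_{l=0}^m L^{(m+1)n_l-(n_0+\cdots+n_m)}\ge L.
\end{equation}
The inequality holds because the integers $n_l$ are not all equal, so the largest exponent is at least one.

Suppose that $N<(K+1)^m$. For $\bxi\in\RR^I$ with $\|\bxi\|_\infty=1$, consider the record in which probe $i$ has outputs $0$ and $L^{|i|+1}\xi_i/2$. By the Borsuk--Ulam theorem, $Z$ agrees on the records of some pair $\pm\bxi$. Choose $j$ with $|\xi_j|=1$. By (b) and \eqref{eq:tol}, these two records arise at level $\bs^j$ with $\theta^{(m+1)}=\pm L\xi_j/2$.

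A feedback of $x_T$ and $Z$ applies the same input in both cases. In one case its error is at least $L/2$. It therefore cannot inherit \eqref{eq:spec} from $\pi_j$, which contradicts sufficiency.

\emph{Statement 2.} We take $\delta=1$; in general, multiply all parameters and disturbances below by $\delta$. Put $L=\kappa^{1/(2N+2)}$. For $\bxi\in\RR^{N+2}$ with $\|\bxi\|_\infty=1$, perform probes $i=0,\dots,N+1$ with
\[
\psi_1=L^{2i},\qquad \ell(\bt)=L^i(\theta^{(3)}-\xi_i\theta^{(2)}).
\]
With zero outputs, the resulting pair $(x,\bz)\in\RR^{N+1}$ depends continuously on $\bxi$. It therefore agrees for some pair $\pm\bxi$.

Choose $j$ with $|\xi_j|=1$, and put
\[
\rho=L^{-2j}\in[1/\kappa,1],\qquad
\theta^{(2)}=L^{1-j}/2,\qquad \theta^{(3)}=\pm\xi_j\theta^{(2)},
\]
where the sign is that of the sequence $\pm\bxi$ in use. Probe $j$ has $\ell(\bt)=0$. For $i\ne j$,
\[
|\ell(\bt)|\le L^{i+1-j}\le1+L^{2(i-j)}.
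\]
By (b), zero outputs are possible at level $(1,\rho)$ in both cases.

Next apply the regressors representing $L^j\theta^{(2)}$ and $L^j\theta^{(3)}$, without disturbances. The first gives output $L/2$ in both cases, so the input at the second is the same. The second gives outputs of opposite sign and magnitude $L/2$. In one case, therefore, $|x_{t+1}|\ge L/2$.

On the other hand, consider any explanation of level $(1,\rho)$ of zero outputs before this last sample. By (a), it satisfies $L^j|\theta^{(3)}\mp\xi_j\theta^{(2)}|\le3$. It also satisfies $L^j|\theta^{(2)}|\le1$. Hence $\mathcal E_t(\bp_t,(1,\rho))\le4$, and \eqref{eq:oracle} requires $L/2\le5C$.
\end{proof}

\begin{remark}
For $\Delta\ge81^q$, the choice $R=\Delta/9^q$ gives $\ln R\ge\frac12\ln\Delta$. By \eqref{eq:size} and statement 1, the least dimension of a sufficient memory continuous in the outputs is then
\[
(1+\ln\kappa/\ln\Delta)^m,
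\]
up to factors depending only on $q$ and $m$, for $m<q$ drifting coordinates. Statement 2 concerns one fixed objective. Letting $\kappa\to\infty$ shows that no continuous controller of finite order is within a constant factor of the optimum for all $\rho\in(0,\delta]$. That statement requires continuity in the regressors as well, so it does not cover switching schemes such as Algorithm 1.
\end{remark}

\section{Illustrative Example}
Let $q=1$ and $m=0$, and fix an integer $k>2$. The first regressor equals $1$, and the next $k^2$ regressors equal $1/k$. Consider the output sequences
\[
(k,0,\dots,0)\qquad\text{and}\qquad(0,1,\dots,1).
\]
They arise from $\theta=k$ and $\theta=0$, respectively, with disturbances bounded by one. Both have the least-squares statistics
\[
\sum\varphi_t^2=2,\qquad \sum\varphi_ty_t=k,\qquad \sum y_t^2=k^2.
\]
Every estimate based on these statistics errs by at least $k/2$ in one case. The first output alone has error at most $\Delta$ at level $\Delta$. Since $k$ is arbitrary, the least-squares memory is not sufficient for any factor $\Delta$.

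Algorithm 1 stores the rows $(1,k)$ and $(1,0)$, respectively, with $\nu=k/(k+1)$. It thus returns the correct parameter in both cases. If a regressor of size $k$ arrives later, it replaces the stored row, and the worst-case error falls from $1$ to $1/k$. A memory frozen after its first sample keeps worst-case error $1$.

\section{Conclusion}
Under Assumptions 1 and 2, a memory of $q$ rows and one residual suffices for bounded states and nominal asymptotic tracking whenever any causal controller achieves them. Distinguishing $m<q$ unknown drift rates over a range $\kappa$ requires order $(\log\kappa)^m$ numbers, among memories continuous in the outputs. We do not claim that the factor $9^q$ is best possible. Conditions for a continuous memory law remain to be found. Continuous-time plants, noisy regressors, and constraints on the drifting parameters are not covered here.

\section*{References}
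\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item \AA str\"om, K.J. and Wittenmark, B. (1995). \emph{Adaptive Control}, 2nd edition. Addison-Wesley.
\item Bertsekas, D.P. and Rhodes, I.B. (1973). Sufficiently informative functions and the minimax feedback control of uncertain dynamic systems. \emph{IEEE Trans. Automatic Control}, 18, 117--124.
\item Chan, T.M. (2006). Faster core-set constructions and data-stream algorithms in fixed dimensions. \emph{Computational Geometry}, 35, 20--35.
\item Chisci, L., Garulli, A., and Zappa, G. (1996). Recursive state bounding by parallelotopes. \emph{Automatica}, 32, 1049--1055.
\item Chowdhary, G., Yucelen, T., M\"uhlegg, M., and Johnson, E.N. (2013). Concurrent learning adaptive control of linear systems with exponentially convergent bounds. \emph{Int. J. Adaptive Control and Signal Processing}, 27, 280--301.
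\item Cong, Y., Wang, X., and Zhou, X. (2022). Stability of linear set-membership filters. arXiv:2203.13966.
\item Dave, A., Venkatesh, N., and Malikopoulos, A.A. (2023). Approximate information states for worst-case control and learning in uncertain systems. arXiv preprint.
\item DeVore, R.A., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63, 469--478.
\item Didinsky, G. and Ba\c{s}ar, T. (1994). Minimax adaptive control of uncertain plants. \emph{Proc. IEEE Conference on Decision and Control}.
\item Emerson, E.A. and Jutla, C.S. (1991). Tree automata, mu-calculus and determinacy. \emph{Proc. IEEE Symposium on Foundations of Computer Science}.
\item Gr\"adel, E. and Walukiewicz, I. (2006). Positional determinacy of games with infinitely many priorities. \emph{Logical Methods in Computer Science}, 2(4).
\item Johnson, R.S., Saoud, A., and Sanfelice, R.G. (2026). Robust finite-time parameter estimation for nonlinear systems with linear parametric uncertainty. arXiv:2611.38237.
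\item K\"uhn, W. (1998). Rigorously computed orbits of dynamical systems without the wrapping effect. \emph{Computing}, 61, 47--67.
\item Lepskii, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 454--466.
\item Milanese, M. and Vicino, A. (1991). Optimal estimation theory for dynamic systems with set membership uncertainty: an overview. \emph{Automatica}, 27, 997--1009.
\item Ogri, T.E., Satharasi, T., Qureshi, M., Volle, K., and Kamalapurkar, R. (2026). On sparsity and directional forgetting in adaptive control. arXiv:2609.23932.
\item Ortega, R., Nikiforov, V., and Gerasimov, D. (2020). On modified parameter estimators for identification and adaptive control. A unified framework and some new schemes. \emph{Annual Reviews in Control}, 50, 278--293.
\item Patel, M. and Maity, A. (2025). Exponentially stable combined adaptive control under finite excitation condition. arXiv:2502.02347.
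\item Rantzer, A. (2021). Minimax adaptive control for a finite set of linear systems. \emph{Proc. Learning for Dynamics and Control}.
\item Schweppe, F.C. (1968). Recursive state estimation: unknown but bounded errors and system inputs. \emph{IEEE Trans. Automatic Control}, 13, 22--28.
\item Shamma, J.S. and Tu, K.Y. (1999). Set-valued observers and optimal disturbance rejection. \emph{IEEE Trans. Automatic Control}, 44, 253--264.
\item Sorensen, D.C. (1985). Analysis of pairwise pivoting in Gaussian elimination. \emph{IEEE Trans. Computers}, C-34, 274--278.
\item Witsenhausen, H.S. (1968). A minimax control problem for sampled linear systems. \emph{IEEE Trans. Automatic Control}, 13, 5--21.
\end{list}
\end{document}
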